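# Resolvents versus matrix-vector products for monotone variational inequalities with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The prediction-correction method of Ma, Li, Wang, Li and Pan spends extra products with the constraint matrix $A$ on each resolvent evaluation. We ask how much such products can be worth. Let the nonzero singular values of $A$ lie in a known interval $[\mu,L]$, put $\alpha=\operatorname{artanh}(\mu/L)$, and measure the error by a gap function with primal radius $R$ and multiplier radius $\rho$. Allow $N$ resolvents and $dN$ products with each of $A$ and $A^T$, in any adaptive order. In unrestricted dimension, the best worst-case error of a deterministic method lies between $R\rho/(2N\tanh(d\alpha)+1)$ and $R\rho/(2N\tanh(d\alpha))$. For noninteger $d$, the hyperbolic tangent is replaced by its piecewise linear interpolant, up to an additive $O(\log N)$ in the denominator. The method of Ma et al., with relaxation factor 2, suitable parameters and starting point, and averaging, attains the upper bound for $d=2$. Determinism is essential: for fixed $\mu/L$ and large $d$, a randomized method has a strictly smaller leading constant.

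**Keywords:** variational inequalities; linear constraints; prediction-correction methods; oracle complexity; Chebyshev polynomials

**Mathematics Subject Classification:** 65K15, 90C25, 90C60

## 1. Introduction

Let $\mathcal X\subset\mathbb R^n$ be closed and convex, let $f:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\mathcal A=\{x: Ax=b\}$ with $A\in\mathbb R^{m\times n}$. We study the problem of finding $x^*\in\mathcal D=\mathcal X\cap\mathcal A$ such that
$$\langle x-x^*,f(x^*)\rangle\ge0,\qquad\forall x\in\mathcal D.\tag{1.1}$$
It covers convex programs with equality constraints and, for $f=0$, feasibility problems.

Splitting methods for (1.1) use two operations. The first is the resolvent $J_r(v)$, $r>0$, which is the solution $x$ of
$$x=P_{\mathcal X}[v-f(x)/r].$$
The second is multiplication by $A$ or $A^T$. We call one product with each a *pair*.

The Chambolle–Pock method [3] and the customized proximal point algorithms [5] use one pair per resolvent. Ma, Li, Wang, Li and Pan [1], extending [2], add a correction that costs a second pair. It widens the range of the inverse step sizes from $rs>\|A^TA\|$ to $rs>\frac14\|A^TA\|$. This suggests a question: *is the second pair used as well as it could be, and what would further pairs buy?*

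Two lines of earlier work are relevant. The first is Chebyshev preconditioning [6–11]. If $\kappa$ is the condition number of $A$, about $\kappa$ pairs per iteration remove $\kappa$ from the iteration count. In several gradient-based settings the resulting counts are optimal up to constant factors [6, 7, 9, 11]. Such bounds cannot compare methods that differ by a factor of two, and [8] leaves the polynomial degree to the user.

The second line concerns exact complexity. It is known for linear equations [12] and for fixed-point iterations [14]. Han et al. [15] recently determined it for two affine subspaces, with separate limits on the two numbers of projections. There both projections are exact, whereas here the projection onto $\mathcal A$ must be assembled from products. We know of no result giving the sharp joint dependence on resolvents and products.

In this paper we determine that dependence. Suppose the nonzero singular values of $A$ lie in $[\mu,L]$, where $0<\mu<L$, and put
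$$\kappa=L/\mu,\qquad\alpha=\operatorname{artanh}(1/\kappa),\qquad h_d=\tanh(d\alpha).$$
For a budget of $N$ resolvents and $K=dN+j$ pairs, where $0\le j<N$, put
$$S(N,K)=(N-j)h_d+jh_{d+1}.\tag{1.2}$$
Let $\mathcal E(N,K)$ be the best worst-case gap of a deterministic method with this budget, over problems of all dimensions with radii $R,\rho$, as defined in Section 2. We prove that, for all $N,K\ge1$,
$$2S(N,K)-\ln N-7\ \le\ \frac{R\rho}{\mathcal E(N,K)}\ \le\ 2S(N,K)+1.\tag{1.3}$$
When $N$ divides $K$, the left side improves to $2S(N,K)$.

The main contribution is the right inequality, which holds for arbitrary query points and any adaptive order of the calls. Its proof chooses $\mathcal X$ in response to that order. The left inequality combines known tools, namely over-relaxation [4, 5] and Chebyshev polynomials, with a rule for changing the degree during the run. We also identify a tuned form of the method of [1] with the case $d=2$. Finally, we show that randomized methods can violate the right inequality when $K/N$ and $N$ are large.

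Section 2 fixes the model. Section 3 presents the method, and Section 4 proves its convergence rate. Section 5 proves the lower bound. Section 6 treats randomization, and Section 7 concludes.

## 2. Preliminaries

### 2.1. The primal-dual VI and its gap function

The primal-dual form of (1.1) asks for $(x^*,\lambda^*)\in\mathcal D\times\mathbb R^m$ such that
$$\langle x-x^*,f(x^*)-A^T\lambda^*\rangle\ge0,\qquad\forall x\in\mathcal X.\tag{2.1}$$
Fix a starting point $x^0$ and radii $R,\rho>0$. We call $(z,w)$ a *test point* if
$$z\in\mathcal D,\qquad\|z-x^0\|\le R,\qquad w\in\operatorname{ran}A^T,\qquad\|w\|\le\rho.$$
For $x\in\mathcal X$, the restricted gap function is the supremum over test points
$$\operatorname{Gap}(x)=\sup_{(z,w)}\langle x-z,f(z)-w\rangle=\sup_z\langle x-z,f(z)\rangle+\rho\operatorname{dist}(x,\mathcal A).\tag{2.2}$$
Unlike $\|Ax-b\|$, it is unchanged when the equations $Ax=b$ are rescaled or recombined.

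### 2.2. Assumptions

**(A1)** $\mathcal X$ is closed and convex, and $f$ is continuous and monotone.

**(A2)** The nonzero singular values of $A$ lie in $[\mu,L]$, where $0<\mu<L$.

**(A3)** Problem (2.1) has a solution for which $(x^*,A^T\lambda^*)$ is a test point.

These assumptions hold throughout. By (A3), $\operatorname{Gap}\ge0$ on $\mathcal X$.

An *$(N,K)$-method* is given $b,x^0,\mu,L,R,\rho$ and must return a point of $\mathcal X$. It may make:

- at most $N$ resolvent calls, each with any $r>0$ (a projection onto $\mathcal X$ also counts as such a call);
- at most $K$ products with $A$ and at most $K$ with $A^T$;
- any finite number of evaluations of $f$.

The type and argument of each call may depend arbitrarily on earlier answers. We define $\mathcal E(N,K)$ as the infimum, over deterministic $(N,K)$-methods, of the supremum of the output's gap over all problems satisfying (A1)–(A3), in all dimensions.

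Multiplying $f$ by $R/\rho$ replaces $\rho$ by $R$, multiplies the gap by $R/\rho$, and only reparametrizes the resolvents. We may therefore assume $\rho=R$ in proofs.

### 2.3. Properties

Let $W=A^TA$, and let $P$ be the orthogonal projector onto $\operatorname{ran}A^T$. For $M\succeq0$, write $\|x\|_M^2=\langle x,Mx\rangle$, and let $M^+$ be the pseudoinverse.

The map $J_r$ is well defined and nonexpansive [16]. For $\tilde x=J_r(v)$, the projection inequality and monotonicity give
$$\langle\tilde x-z,f(z)\rangle\le\langle\tilde x-z,f(\tilde x)\rangle\le r\langle\tilde x-z,v-\tilde x\rangle,\qquad\forall z\in\mathcal X.\tag{2.3}$$

With $T_d$ the Chebyshev polynomial of the first kind, define
$$\phi(t)=\frac{L^2+\mu^2-2t}{L^2-\mu^2},\qquad p_d(t)=1-\frac{1+T_d(\phi(t))}{1+T_d(\phi(0))},\qquad Q_d=p_d(W).$$

**Lemma 1.** *For $d\ge1$, we have $h_d^2P\preceq Q_d\preceq P$ and $1-h_d^2\le4e^{-2d\alpha}$.*

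*Proof.* We have $p_d(0)=0$, and $|T_d(\phi(t))|\le1$ on $[\mu^2,L^2]$. Since $\phi(0)=\cosh2\alpha$,
$$\frac2{1+T_d(\phi(0))}=\frac1{\cosh^2(d\alpha)}=1-h_d^2 .$$
Both claims follow. □

For $z\in\mathcal A$ and a scalar $t$, we have $W(x-tz)=A^T(Ax-tb)$. Hence a polynomial in $W$ of degree $d$ without constant term can be applied to $x-tz$ with $d$ pairs, without knowing $z$. In particular, the affine map
$$B_d(x)=Q_d(x-z)$$
is independent of $z\in\mathcal A$ and costs $d$ pairs.

Finally, the sequence $h_d$ is increasing and concave, with $h_0=0$. Therefore
$$S(N,K)=\max\Big\{\sum_{k=1}^Nh_{d_k}:\ d_k\in\mathbb Z_{\ge0},\ \sum_{k=1}^Nd_k\le K\Big\}.\tag{2.4}$$
Moreover, $S$ is concave in $K$, $S(N,0)=0$, and $S(N,K)\le\min\{N,Kh_1\}$.

## 3. The prediction-correction method

> **Algorithm 1: Prediction-correction method of degree $d$.**
>
> **Step 0: Initialization.** Choose $d\ge1$, $r>0$, $\xi^0\in\mathbb R^n$ and $y^0\in\operatorname{ran}A^T$. For $k=0,\dots,N-1$, perform Steps 1 and 2.
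>
> **Step 1: Prediction.**
> $$v^k=\xi^k-B_d(\xi^k)+y^k,\qquad\tilde x^k=J_r(v^k).$$
> **Step 2: Correction.**
> $$\xi^{k+1}=2\tilde x^k-\xi^k,\qquad y^{k+1}=y^k-2B_d(\tilde x^k).$$
> **Step 3: Output.** Return $\bar x=\frac1N\sum_{k<N}\tilde x^k$.

**Remark 1.** Since $2B_d(\tilde x^k)=B_d(\xi^k)+B_d(\xi^{k+1})$, the output requires only $B_d(\xi^0),\dots,B_d(\xi^{N-1})$. It thus costs $N$ resolvents and $dN$ pairs. The scheme is a preconditioned primal-dual method with relaxation factor 2; compare [4, 5, 8].

We now relate it to [1]. Writing $\chi^k$ for the primal iterate, the method of [1] is
$$\begin{aligned}\tilde x^k&=J_r(\chi^k+A^T\lambda^k/r),\qquad\tilde\lambda^k=\lambda^k-(A\tilde x^k-b)/s,\\ \chi^{k+1}&=\chi^k-\gamma(\chi^k-\tilde x^k)-\tfrac{\gamma}{2r}A^T(\lambda^k-\tilde\lambda^k),\\ \lambda^{k+1}&=\lambda^k+\tfrac\gamma{2s}A(\chi^k-\tilde x^k)-\gamma\big(I-\tfrac1{2rs}AA^T\big)(\lambda^k-\tilde\lambda^k).\end{aligned}\tag{3.1}$$

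**Proposition 1.** *Let $\gamma=2$, $rs=(L^2+\mu^2)/4$ and $C(x)=x-A^T(Ax-b)/(2rs)$. Start (3.1) at $\chi^0=C(\xi^0)$ and $\lambda^0=-(A\chi^0-b)/(2s)$. Then its predictors $\tilde x^k$ are those of Algorithm 1 with $d=2$ and $y^0=0$.*

*Proof.* Fix $z\in\mathcal A$. Put $H=W/(2rs)$ and $y^k=A^T\lambda^k/r+H(\chi^k-z)$. Then $y^0=0$ and $\tilde x^k=J_r(C(\chi^k)+y^k)$. The corrections in (3.1) become
$$\begin{aligned}\chi^{k+1}-\chi^k&=-\gamma(\chi^k-\tilde x^k)-\gamma H(\tilde x^k-z),\\ A^T(\lambda^{k+1}-\lambda^k)/r&=\gamma H(\chi^k-\tilde x^k)-2\gamma(I-H)H(\tilde x^k-z).\end{aligned}$$
Hence
$$\chi^{k+1}=(1-\gamma)\chi^k+\gamma C(\tilde x^k),\qquad y^{k+1}=y^k-\gamma(2H-H^2)(\tilde x^k-z).$$
Our choice of $rs$ gives $2H-H^2=Q_2$, that is, $C(C(x))=x-B_2(x)$. For $\gamma=2$, induction gives $\chi^k=C(\xi^k)$ and the updates of Algorithm 1. □

**Remark 2.** The correction of [1] therefore contains a Richardson step $C$ for $Ax=b$. The condition $rs>\frac14\|A^TA\|$ is exactly the convergence condition for that step. The value $\gamma=2$ is the endpoint of the range $(0,2)$ used in [1], and our guarantees concern only the average.

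## 4. Convergence properties

The first lemma is the usual contraction identity, written in the metric of Algorithm 1.

**Lemma 2.** *For a test point $(z,w)$, put*
$$\Psi_k=\|\xi^k-z\|_{I-Q_d}^2+\|y^k-w/r\|_{Q_d^+}^2.$$
*Then*
$$\frac{4N}r\langle\bar x-z,f(z)-w\rangle\le\Psi_0-\Psi_N.\tag{4.1}$$

*Proof.* Write $Q=Q_d$, $a=\tilde x^k-z$, $c=\xi^k-z$ and $e=y^k-w/r\in\operatorname{ran}A^T$. Then
$$\begin{aligned}\|c\|_{I-Q}^2-\|2a-c\|_{I-Q}^2&=4\langle a,(I-Q)(c-a)\rangle,\\ \|e\|_{Q^+}^2-\|e-2Qa\|_{Q^+}^2&=4\langle a,e-Qa\rangle.\end{aligned}$$
Adding these identities and using $v^k-z=(I-Q)c+y^k$, we obtain
$$\Psi_k-\Psi_{k+1}=4\langle\tilde x^k-z,\ v^k-\tilde x^k-w/r\rangle.$$
Apply (2.3) and sum over $k$. □

**Theorem 1.** *With $\xi^0=x^0$, $y^0=0$ and $r=\rho/(Rh_d)$, Algorithm 1 satisfies*
$$\operatorname{Gap}(\bar x)\le\frac{R\rho}{2Nh_d}.$$

*Proof.* Lemma 1 gives $\Psi_N\ge0$ and $\Psi_0\le R^2+\rho^2/(rh_d)^2=2R^2$. Insert these bounds in (4.1). □

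When $K/N$ is not an integer, we use two consecutive degrees. The metric in Lemma 2 depends on the degree, so the state must be converted at the switch.

**Theorem 2.** *For all $N,K\ge1$, we have $R\rho/\mathcal E(N,K)\ge2S(N,K)-\ln N-7$.*

*Proof.* Assume $\rho=R$. Put
$$S=S(N,K),\qquad D=\Big\lceil\frac{\ln4N}{2\alpha}\Big\rceil,\qquad K'=K-D-\lfloor K/N\rfloor.$$
Then $1-h_D^2\le1/N$. From $S/K\le h_1\le\min\{\alpha,1\}$ and $S\le N$ we get
$$\frac{SK'}K\ge S-h_1D-1\ge S-\tfrac12\ln4N-2.\tag{4.2}$$
If $K'\le0$, then (4.2) makes the asserted bound negative, and there is nothing to prove.

Otherwise put $S'=S(N,K')$, so that $S'\ge SK'/K$ by concavity. We construct an $(N,K)$-method with
$$\operatorname{Gap}\le\Big(1+\frac1{2N}\Big)\frac{R^2}{2S'}.\tag{4.3}$$
This suffices, since $2S'/(1+\frac1{2N})\ge2S'-1\ge2S-\ln N-7$.

Write $K'=dN+N_2$ with $0\le N_2<N$, and let $N_1=N-N_2$. If $d=0$ or $N_2=0$, then (4.3) follows from Theorem 1, applied with $N_2$ steps of degree 1 or $N$ steps of degree $d$, respectively. In the remaining case we use two phases.

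*First phase.* Run $N_1$ steps of degree $d$ from $(x^0,0)$ with $r=1/h_d$. Let $\bar x_1$ be the average, and put $\xi=\xi^{N_1}$. The vector
$$\zeta=-2N_1h_dP(\bar x_1-z)$$
is independent of $z\in\mathcal A$, and $y^{N_1}=Q_d\zeta/h_d$. By Lemma 1,
$$\|h_dw\|_{Q_d^+}^2-\|y^{N_1}-h_dw\|_{Q_d^+}^2=2\langle\zeta,w\rangle-h_d^{-2}\|\zeta\|_{Q_d}^2\le\|w\|^2-\|\zeta-w\|^2.$$
Thus (4.1) yields
$$4N_1h_d\langle\bar x_1-z,f(z)-w\rangle\le2R^2-\|\xi-z\|_{I-Q_d}^2-\|\zeta-w\|^2.\tag{4.4}$$

*Switch.* Compute
$$\hat\xi=\xi-B_d(\xi),\qquad\hat\zeta=-2N_1h_dB_D(\bar x_1)=Q_D\zeta.$$
Since $(I-Q_d)^2\preceq I-Q_d$, we have $\|\hat\xi-z\|^2\le\|\xi-z\|_{I-Q_d}^2$. For scalars and $p\in[0,1]$, convexity gives $(p\zeta-w)^2\le p(\zeta-w)^2+(1-p)w^2$. Applying this in an eigenbasis of $Q_D$ on $\operatorname{ran}A^T$ gives
$$\|\hat\zeta-w\|^2\le\|\zeta-w\|^2+R^2/N.$$

*Second phase.* Run $N_2$ steps of degree $d+1$ from $(\hat\xi,h_{d+1}\hat\zeta)$ with $r=1/h_{d+1}$. By Lemmas 1 and 2, the average $\bar x_2$ satisfies
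$$4N_2h_{d+1}\langle\bar x_2-z,f(z)-w\rangle\le\|\hat\xi-z\|^2+\|\hat\zeta-w\|^2.\tag{4.5}$$
Adding (4.4) and (4.5) proves (4.3) for the point $(N_1h_d\bar x_1+N_2h_{d+1}\bar x_2)/S'\in\mathcal X$. The number of pairs used is $K'+d+D\le K$. □

## 5. The lower bound

Multiplying $A$ and $b$ by a positive constant does not change the problem. In this section we therefore assume $\mu L=2$.

### 5.1. A family of feasibility problems

Index the coordinates of $\mathbb R^{K+1}$ by $0,\dots,K$, with unit vectors $e_0,\dots,e_K$. Divide $\mathbb R^{2K+1}$ into $K$ blocks of size two, followed by a scalar block. Define $G:\mathbb R^{K+1}\to\mathbb R^{2K+1}$ blockwise by
$$(G\psi)_j=\tfrac12\big(L(\psi_{j-1}-\psi_j),\ \mu(\psi_{j-1}+\psi_j)\big)\quad(1\le j\le K),\qquad(G\psi)_{K+1}=\psi_K.$$
With $\Lambda=\operatorname{diag}(\sqrt2,1,\dots,1)$ and $\beta>0$, put
$$\bar A=\Lambda G^T,\qquad\bar b=\beta\Lambda e_0.$$
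Let $E_j$ consist of the vectors supported on the first $j$ blocks, and let $F_j=\operatorname{span}\{e_0,\dots,e_j\}$.

**Lemma 3.** *The singular values of $\bar A$ lie in $[\mu,L]$. For $0\le j\le K$, we have $\bar AE_j\subset F_j$ and $\bar A^TF_j\subset E_{j+1}$.*

*Proof.* For $j\le K$, the number $\|(G\psi)_j\|^2$ lies between $\mu^2$ and $L^2$ times $\frac12(\psi_{j-1}^2+\psi_j^2)$. The last block contributes $\mu L\cdot\frac12\psi_K^2$. Summing, we get
$$\mu^2\|\Lambda^{-1}\psi\|^2\le\|G\psi\|^2\le L^2\|\Lambda^{-1}\psi\|^2.$$
Since $\bar A^T=G\Lambda$, this proves the first claim. The inclusions follow from the definition of $G$. □

The matrix is now fixed. The convex set will depend on a sequence of *cuts* $0=n_0<n_1<\dots<n_M\le K$, where $M\ge0$. Put $d_k=n_k-n_{k-1}$ and define
$$\psi_i=\begin{cases}\cosh\big(\alpha(2i-n_{k-1}-n_k)\big)\big/\cosh(\alpha d_k),&n_{k-1}\le i\le n_k,\\ e^{-2\alpha(i-n_M)},&n_M\le i\le K.\end{cases}$$
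In particular, $\psi=1$ at every cut.

Let $q$ be obtained from $G\psi$ by exchanging the two entries in each of the first $K$ blocks. Let $q_k$ be the part of $q$ on the blocks $n_{k-1}<j\le n_k$, and let $q_\infty$ be its part on the blocks $j>n_M$. These vectors are nonzero and have disjoint supports. Each $q_k$ depends only on $n_{k-1}$ and $n_k$. Set
$$\bar{\mathcal X}=\operatorname{span}\{q_1,\dots,q_M,q_\infty\},\qquad\Sigma=1+2\sum_{k=1}^Mh_{d_k}.$$

**Lemma 4.**

*(i) $\|q\|^2=\|G\psi\|^2=\Sigma$.*

*(ii) The point $\beta q\in\bar{\mathcal X}$ solves $\bar Ax=\bar b$.*

*(iii) If $x\in\bar{\mathcal X}\cap E_K$ and $\bar Az=\bar b$, then $\|x-z\|\ge\beta/\sqrt\Sigma$.*

*Proof.* (i) Put $\ell=\sqrt{L^2-\mu^2}$. Then $L=\ell\cosh\alpha$, $\mu=\ell\sinh\alpha$ and $\ell^2\sinh2\alpha=4$. For $n_{k-1}<j\le n_k$, let $\theta_j=\alpha(2j-1-n_{k-1}-n_k)$. The addition formulas give
$$(G\psi)_j=\frac{2(-\sinh\theta_j,\ \cosh\theta_j)}{\ell\cosh(\alpha d_k)},\qquad\|(G\psi)_j\|^2=\frac{\sinh(2\theta_j+2\alpha)-\sinh(2\theta_j-2\alpha)}{2\cosh^2(\alpha d_k)}.$$
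The sum over these $j$ telescopes to $\sinh(2\alpha d_k)/\cosh^2(\alpha d_k)=2h_{d_k}$.

For $n_M<j\le K$, we have $(\psi_{j-1}-\psi_j)/(\psi_{j-1}+\psi_j)=\mu/L$, so the two entries of $(G\psi)_j$ are equal. Its squared norm is twice their product, namely $\psi_{j-1}^2-\psi_j^2$. Together with the last block, these terms sum to 1.

(ii) For any $\varphi\in\mathbb R^{K+1}$ and $j\le K$, the inner product of the $j$th blocks of $G\varphi$ and $q$ is
$$\tfrac{\mu L}4\big[(\varphi_{j-1}-\varphi_j)(\psi_{j-1}+\psi_j)+(\varphi_{j-1}+\varphi_j)(\psi_{j-1}-\psi_j)\big]=\varphi_{j-1}\psi_{j-1}-\varphi_j\psi_j.$$
The last blocks contribute $\varphi_K\psi_K$. Telescoping gives
$$G^Tq_k=e_{n_{k-1}}-e_{n_k},\qquad G^Tq_\infty=e_{n_M}.\tag{5.1}$$
Hence $G^Tq=e_0$, which proves (ii).

(iii) Among the vectors spanning $\bar{\mathcal X}$, only $q_\infty$ has a nonzero last coordinate. Thus $x\in\operatorname{span}\{q_1,\dots,q_M\}$. By (5.1),
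$$\langle G\psi,q_k\rangle=\psi_{n_{k-1}}-\psi_{n_k}=0,$$
so $\langle G\psi,x\rangle=0$. On the other hand, $\langle G\psi,z\rangle=\beta\psi_0=\beta$. Now apply (i) and the Cauchy–Schwarz inequality. □

### 5.2. Arbitrary deterministic methods

We hide the coordinates by the standard device of choosing rotations during the run [12, 13]. In addition, we place a cut wherever the method calls the resolvent.

**Theorem 3.** *Let $N,K\ge1$, $n\ge3K+N+2$ and $m\ge2K+1$. For every deterministic $(N,K)$-method there is a problem satisfying (A1)–(A3), with $f=0$, $x^0=0$ and $\mathcal X$ a linear subspace, on which the output $\hat x$ satisfies*
$$\operatorname{Gap}(\hat x)=\rho\operatorname{dist}(\hat x,\mathcal A)\ge\frac{R\rho}{2S(N,K)+1}.$$

*Proof.* Write $S=S(N,K)$ and take $\beta=R/\sqrt{2S+1}$. The problem will be
$$A=V\bar AU^T,\qquad b=V\bar b,\qquad\mathcal X=U\bar{\mathcal X},$$
where $U\in\mathbb R^{n\times(2K+1)}$ and $V\in\mathbb R^{m\times(K+1)}$ have orthonormal columns. Since $f=0$, every resolvent equals $P_{\mathcal X}=UP_{\bar{\mathcal X}}U^T$.

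We choose the columns during the run. Each new column is orthogonal to the previously chosen columns and to all arguments of products and resolvent calls made so far in its space, including the current one.

After $j$ products with $A^T$, we will have fixed the columns of $U$ in the first $j$ blocks, and the columns $0,\dots,j$ of $V$. Initially $j=0$, and column 0 of $V$ determines $b$. Whatever the later choices, an argument $x\in\mathbb R^n$ submitted at stage $j$ satisfies $U^Tx\in E_j$. Likewise, an argument $\lambda\in\mathbb R^m$ satisfies $V^T\lambda\in F_j$. We answer the calls as follows.

* *Product $Ax$.* By Lemma 3, $\bar AU^Tx\in F_j$, so the answer is already determined.
* *Product $A^T\lambda$.* Here $j<K$, and $\bar A^TV^T\lambda\in E_{j+1}$. Fix block $j+1$ of $U$ and column $j+1$ of $V$, answer, and increase $j$.
* *Resolvent at $v$.* Declare $j$ a cut, unless it is one already, so that $j=n_k$ for some $k$. The vectors $q_1,\dots,q_k\in E_j$ are now determined. All later spanning vectors, including $q_\infty$, will be orthogonal to $E_j$. The answer is therefore determined, and equals $U\sum_{i\le k}\langle q_i,U^Tv\rangle q_i/\|q_i\|^2$.

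When the method returns $\hat x$, choose the remaining columns by the same rule, with those of $U$ also orthogonal to $\hat x$. They include the last column of $U$, so $U^T\hat x\in E_K$. A new column of $U$ must be orthogonal to at most $3K+N+1$ vectors, and a new column of $V$ to at most $2K$. Hence all choices are possible. The completed problem reproduces every answer, so the method returns $\hat x$ on it.

There are $M\le N$ positive cuts, and $\sum_kd_k\le K$. By (2.4), $\Sigma\le2S+1$. Lemma 3 gives (A2). By Lemma 4, the point $x^*=\beta Uq$ with $\lambda^*=0$ solves (2.1), and $\|x^*\|=\beta\sqrt\Sigma\le R$. This gives (A3).

Finally, $\hat x\in\mathcal X$ implies $U^T\hat x\in\bar{\mathcal X}\cap E_K$. Every $z\in\mathcal A$ satisfies $\bar AU^Tz=\bar b$. Lemma 4(iii) therefore yields
$$\|\hat x-z\|\ge\|U^T\hat x-U^Tz\|\ge\frac\beta{\sqrt\Sigma}\ge\frac R{2S+1}.\qquad\square$$

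**Remark 3.** Dropping the requirement $\hat x\in\mathcal X$ changes little. Appending one projection to the method shows that, in the worst case,
$$\operatorname{dist}(\hat x,\mathcal X)+\operatorname{dist}(\hat x,\mathcal A)\ge\frac R{2S(N+1,K)+1}.$$

### 5.3. Consequences

Theorems 1–3 together give the main result.

**Corollary 1.** *The bounds (1.3) hold for all $N,K\ge1$. For integers $d\ge1$,*
$$\frac{R\rho}{2N\tanh(d\alpha)+1}\le\mathcal E(N,dN)\le\frac{R\rho}{2N\tanh(d\alpha)}.$$

For $d=2$ we have $h_2=2/(\kappa+\kappa^{-1})$. The method of [1], set up as in Proposition 1 and Theorem 1, thus has gap at most
$$\frac{R\rho(\kappa+\kappa^{-1})}{4N}.$$
No deterministic method with the same budget has a better leading constant. The best leading constant with one pair per resolvent is larger by the factor $2/(1+\kappa^{-2})$.

The bounds also settle how to choose the degree.

**Corollary 2.** *Let a resolvent cost $c>0$ and a pair cost 1. Put $\Gamma=\min_{d\ge1}(c+d)/h_d$, attained at $d_*$. The least cost $cN+K$ of a budget with $\mathcal E(N,K)\le\varepsilon$ lies between*
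$$\Gamma\,\frac{R\rho}{2\varepsilon}-\frac\Gamma2\qquad\text{and}\qquad\Gamma\,\frac{R\rho}{2\varepsilon}+c+d_*.$$

*Proof.* Since $h_d\le(c+d)/\Gamma$ for all $d\ge0$, (2.4) gives $S(N,K)\le(cN+K)/\Gamma$. Theorem 3 then gives the lower bound. For the upper bound, use Theorem 1 with $d=d_*$ and $N=\lceil R\rho/(2\varepsilon h_{d_*})\rceil$. □

**Remark 4.** Degree two has a smaller ratio $(c+d)/h_d$ than degree one exactly when $c>2/(\kappa^2-1)$. In general, differentiation shows that $d_*$ is within 1 of the positive root of $\sinh(2d\alpha)=2\alpha(c+d)$. For fixed $c$ and $\kappa\to\infty$, this gives
$$d_*\sim(3c\kappa^2/2)^{1/3},\qquad\Gamma\sim\kappa.$$
In that regime, the customary degree $\lceil\kappa\rceil$ costs more by the factor $\coth1\approx1.31$.

## 6. A randomized variant

The adversary of Theorem 3 observes when the resolvent is called. We now show that this cannot be avoided. Define $\mathcal E_{\rm rand}(N,K)$ like $\mathcal E(N,K)$, but for randomized methods and the expected gap. The problem is fixed before the random choices are made, and both budgets must hold on every run.

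The method below is relaxed Douglas–Rachford splitting [16], with $P$ replaced by an unbiased estimator of Rhee–Glynn type [17]. Randomized proximal steps appear in a different form in [18].

**Theorem 4.** *Let $\nu=\lceil1/\alpha\rceil$. Let $D$ be a positive integer with $\sigma^2:=34e^{-4D\alpha}<1/16$, and put $d=D+5\nu$. For $N\ge3$,*
$$\mathcal E_{\rm rand}(N,dN)\le\frac{1+4\sigma^2}{(1-16\sigma^2)(1-2/N)}\cdot\frac{R\rho}{2N}.$$

*Proof.* Assume $\rho=R$.

*The estimator.* Draw independent integers $i_k\ge1$ with $\Pr(i_k=i)=2^{-i}$, and put
$$Z_k=Q_D+2^{i_k}\big(Q_{D+i_k\nu}-Q_{D+(i_k-1)\nu}\big).$$
By Lemma 1, $\|Q_{D+i\nu}-Q_{D+(i-1)\nu}\|\le4e^{-2D\alpha-2(i-1)}$. Hence $\mathbb EZ_k=P$, and for every fixed $x$,
$$\mathbb E\|(Z_k-P)x\|^2\le\mathbb E\|(Z_k-Q_D)x\|^2\le\frac{32e^{-4D\alpha}}{1-2e^{-4}}\|Px\|^2\le\sigma^2\|Px\|^2.\tag{6.1}$$

*The iteration.* Let $\gamma=2-32\sigma^2\in(0,2)$ and $Q=Q_\nu$. Then $\|P-Q\|\le\cosh^{-2}1<\frac12$. Take $z\in\mathcal A$. Starting from $\xi^0=x^0$ and $y^0=\omega^0=0$, compute
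$$\begin{aligned}v^k&=\xi^k+y^k+Z_k\big(\omega^k-(\xi^k-z)\big),\qquad\tilde x^k=J_1(v^k),\\ \xi^{k+1}-z&=(I-Q)\big((1-\gamma)\xi^k+\gamma\tilde x^k-z\big),\\ \omega^{k+1}&=(I-Q)\big(\omega^k-\gamma(\tilde x^k-z)\big),\\ y^{k+1}&=y^k+Q\big(\omega^k-\gamma(\tilde x^k-z)\big).\end{aligned}$$
Return the average $\bar x$ of $\tilde x^0,\dots,\tilde x^{N-1}$.

Polynomials are applied only to vectors $x-tz$ with $x$ and $t$ known. By Section 2.3, step $k$ costs $D+(i_k+2)\nu$ pairs, and $\xi^k,y^k,\tilde x^k,P\omega^k$ do not depend on the choice of $z$. All iterates have finite second moments, since $Z_k$ does and $J_1$ is nonexpansive.

*The estimate.* Put
$$u^k=\xi^k+y^k+P\big(\omega^k-(\xi^k-z)\big),\qquad\delta^k=v^k-u^k,$$
$$a_k=\|P(\tilde x^k-z)\|,\qquad c_k=\|P(\xi^k-z)\|+\|P\omega^k\|.$$
Then $c_0\le R$ and $c_{k+1}\le\frac12c_k+2a_k$. Thus $c_{k+1}^2\le\frac12c_k^2+8a_k^2$, and
$$\sum_{k<N}c_k^2\le2R^2+16\sum_{k<N}a_k^2.\tag{6.2}$$
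The updates give $u^{k+1}=u^k-\gamma\Delta^k$, where
$$\Delta^k=(I-P)(u^k-\tilde x^k)+P(\tilde x^k-z).$$
For a test point $(z,w)$, splitting into the ranges of $P$ and $I-P$ shows that
$$\langle u^k-z-w-\Delta^k,\Delta^k\rangle=\langle\tilde x^k-z,\ u^k-\tilde x^k-w\rangle.$$
Consequently,
$$\|u^k-z-w\|^2-\|u^{k+1}-z-w\|^2=2\gamma\langle\tilde x^k-z,\ u^k-\tilde x^k-w\rangle+\gamma(2-\gamma)\|\Delta^k\|^2.$$
Now use (2.3), $\|\Delta^k\|\ge a_k$ and $\|u^0-z-w\|^2\le2R^2$. Summing over $k$ gives
$$2\gamma N\operatorname{Gap}(\bar x)\le2R^2+\sum_{k<N}\Big(2\gamma\langle\tilde x^k-z,\delta^k\rangle-\gamma(2-\gamma)a_k^2\Big).\tag{6.3}$$
We could take the supremum over test points because $\delta^k\in\operatorname{ran}A^T$, so the right side does not depend on $(z,w)$.

Conditionally on $i_0,\dots,i_{k-1}$, the vector $u^k$ is fixed and $\delta^k$ has mean zero. Nonexpansiveness and (6.1) give
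$$\mathbb E\langle\tilde x^k-z,\delta^k\rangle=\mathbb E\langle J_1(u^k+\delta^k)-J_1(u^k),\delta^k\rangle\le\sigma^2\,\mathbb Ec_k^2.$$
Insert this and (6.2) in (6.3). The terms in $a_k^2$ cancel by the choice of $\gamma$, leaving
$$\mathbb E\operatorname{Gap}(\bar x)\le\frac{1+4\sigma^2}{1-16\sigma^2}\cdot\frac{R^2}{2N}.$$

*The budget.* At most $dN$ pairs are used if $\sum_{k<N}i_k\le3N$. Each $i_k$ has mean 2 and variance 2, so this event has probability at least $1-2/N$. Draw the $i_k$ in advance, conditioned on this event. Since the gap is nonnegative, its expectation grows by at most the factor $(1-2/N)^{-1}$. □

Fix $\kappa$. As $d\to\infty$, Theorem 4 gives
$$\limsup_{N\to\infty}\frac{2N\,\mathcal E_{\rm rand}(N,dN)}{R\rho}\le1+O(e^{-4d\alpha}).$$
By Corollary 1, the deterministic limit is $\coth(d\alpha)>1+2e^{-2d\alpha}$. Randomization is therefore strictly better for all sufficiently large $d$. With our constants the difference is numerically tiny. Its role is to show that Theorem 3 cannot be extended to randomized methods.

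## 7. Conclusions

For deterministic methods in high dimension, a resolvent accompanied by $d$ pairs of products is worth $\tanh(d\alpha)$ resolvents accompanied by exact projections onto $\{Ax=b\}$, to leading order in the worst-case gap. Feasibility problems with two affine subspaces are already hardest in this sense. The correction step of [1], suitably tuned and averaged, realizes this value for $d=2$.

Three questions remain open: the exact additive term in (1.3), the corresponding trade-off for last-iterate residuals, and the exact trade-off for randomized methods.
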